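# One subspace for the three formulations of linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace and determinant formulations of multi-dimensional linear discriminant analysis share an optimal solution, which maximizes every isotonic spectral criterion. The third standard formulation, the trace ratio problem, has a different solution, and each solution can be arbitrarily poor for the other model. We show that one subspace nevertheless attains a universal fraction of all three optimal values. The guarantee extends to all power means of the discriminant eigenvalues down to the harmonic mean, and no further. Below this threshold we determine the best fraction asymptotically. For all homogeneous isotonic spectral criteria it is $(1+o(1))/\sqrt p$, where $p$ is the reduced dimension. For $p=2$ we obtain exact constants.

**Keywords:** Linear discriminant analysis; Trace ratio; Isotonic spectral functions; Simultaneous approximation; Iterated rounding

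## 1. Introduction

### 1.1. Fisher's ratio

Linear discriminant analysis (LDA) originates in Fisher's proposal [6] to project labeled data onto a direction $v$ that maximizes $v^TBv/v^TWv$. Here $B\succeq0$ and $W\succ0$ are the $d\times d$ between-class and within-class scatter matrices. When the data is projected onto $p\ge2$ dimensions, the numerator and denominator become matrices, and there is more than one way to divide them.

### 1.2. Three formulations and two solutions

For a symmetric matrix $A$, write $\phi_A(V)=\operatorname{Tr}(V^TAV)$. For a subspace $\mathcal V$, let $\phi_A(\mathcal V)$ be the value of $\phi_A$ at an orthonormal basis of $\mathcal V$. The *trace ratio problem* is

$$\textbf{(FLDA)}\qquad f_{\rm opt}=\max_{\dim\mathcal V=p}\Big\{f(\mathcal V)\equiv\frac{\phi_B(\mathcal V)}{\phi_W(\mathcal V)}\Big\}.$$

Let $\mu_1(\mathcal V)\ge\dots\ge\mu_p(\mathcal V)$ be the eigenvalues of $(V^TWV)^{-1}V^TBV$, where $V$ is any basis of $\mathcal V$. The other two formulations, normalized to be homogeneous of degree one, are

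$$\textbf{(LDA-T)}\quad\max_{\mathcal V}\ \sum_{i=1}^p\mu_i(\mathcal V),\qquad\qquad\textbf{(LDA-D)}\quad\max_{\mathcal V}\ \prod_{i=1}^p\mu_i(\mathcal V)^{1/p}.$$

Denote the generalized eigenvalues of $(B,W)$ by $\lambda_1\ge\dots\ge\lambda_d$, and corresponding $W$-orthonormal eigenvectors by $u_1,\dots,u_d$. Put $U=(u_1,\dots,u_p)$ and $\mathcal U=\operatorname{span}U$. Then $\mu_i(\mathcal V)\le\lambda_i=\mu_i(\mathcal U)$ for every $\mathcal V$. Thus $\mathcal U$ solves (LDA-T) and (LDA-D) [7]. As Beck and Sharon [1] showed, it maximizes every *isotonic spectral function*, meaning every continuous, coordinatewise nondecreasing function of $\mu$. Problem (FLDA) is not of this kind, and it is solved by a fixed point method [1,11,12].

We assume throughout that $2\le p<d$ and $\lambda_p>0$.

### 1.3. Contributions

Earlier work treats the two solutions as alternatives. They are compared in [5,11,12], and the models are known to agree if orthonormality is replaced by a constraint such as $V^T(B+W)V=I$, see [5,9]. We ask whether a choice has to be made at all.

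> Is there always one subspace that is nearly optimal both for the trace ratio and for the isotonic spectral criteria?

We are not aware of an earlier guarantee of this type. Neither exact solution provides one. Section 4 shows that $\mathcal U$ may attain an arbitrarily small fraction of $f_{\rm opt}$, and that the solution of (FLDA) may do equally badly in (LDA-T) and (LDA-D).

To grade the criteria, for $x_1\ge\dots\ge x_p\ge0$ define the power means

$$M_{q,k}(x)=\Big(\frac1k\sum_{i=1}^kx_i^q\Big)^{1/q},\qquad -\infty\le q<\infty,$$

extended by continuity. In particular, $M_{0,k}$ is the geometric mean and $M_{-\infty,k}(x)=x_k$.

**Definition 1.1.** A $p$-dimensional subspace $\mathcal V$ is **$\alpha$-optimal of order $q$** if $M_{q,k}(\mu(\mathcal V))\ge\alpha M_{q,k}(\lambda)$ for $k=1,\dots,p$. We denote by $\gamma_p(q)$ the supremum of all $\gamma$ such that, for every $d$ and every pair $(B,W)$, some $\mathcal V$ is $\gamma$-optimal of order $q$ and satisfies $f(\mathcal V)\ge\gamma f_{\rm opt}$.

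Each order implies all higher ones (Remark 1.2). Order $1$ covers (LDA-T) and the Schatten norms, and order $0$ adds (LDA-D). Order $-\infty$ covers all isotonic spectral functions that are positively homogeneous of degree one.

- **Contribution 1.** A constant fraction is attainable down to the harmonic mean. For every $p$,
$$\tfrac1{63}\le\gamma_p(q)\le\tfrac12\qquad(q\ge-1).$$
In particular, one subspace serves all three formulations, whatever the dimensions and the conditioning of $W$. For $q\ge1$ the lower bound improves to $(3-\sqrt5)/2\approx0.38$. Moreover, giving up a fraction $\varepsilon$ of the spectral criteria secures a fraction of order $\varepsilon$ of $f_{\rm opt}$, and this order is optimal.

- **Contribution 2.** The harmonic mean is the exact threshold. For fixed $-\infty\le q<-1$,
$$\gamma_p(q)=(1+o(1))\,p^{-(1+1/q)/2}\qquad(p\to\infty).$$

- **Contribution 3.** For planar projections, $\gamma_2(1)=1/2$, $\gamma_2(0)=\sqrt2-1$, and $\gamma_2(q)=1/3$ for all $q<0$.

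The proofs of the lower bounds are constructive. We do not determine the exact value of $\gamma_p(q)$ for $p\ge3$, and the constant $1/63$ has not been optimized.

### 1.4. Preliminaries on means and subspaces

Orthogonality and $\|\cdot\|$ are Euclidean unless a form is specified, and $\|x\|_C^2=x^TCx$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{S_r}$ is the Schatten $r$-norm. We use the Courant–Fischer, interlacing and Ky Fan theorems [8] without comment.

We also use *principal vectors* [3]. Two subspaces of equal dimension in an inner product space have orthonormal bases $(a_i)$ and $(e_i)$ with $\langle a_i,e_i\rangle\ge0$ and $\langle a_i,e_j\rangle=0$ for $i\ne j$. The spaces $\operatorname{span}\{a_i,e_i\}$ are then mutually orthogonal.

**Remark 1.2.** If $M_{q,k}(x)\ge M_{q,k}(y)$ for all $k$, then the same holds for every $r\ge q$. This is clear for $q=-\infty$ and is otherwise a standard majorization argument [10]. Put $h_r(x)=(x^r-1)/r$ and $h_0=\log$. For positive entries, convexity of $h_r\circ h_q^{-1}$ gives $h_r(x_i)-h_r(y_i)\ge y_i^{r-q}\,(h_q(x_i)-h_q(y_i))$. Summation by parts finishes the proof.

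## 2. A common solution of (FLDA) and (LDA-T)

### 2.1. Keeping the leading eigenvectors

Fix $\kappa\ge2$ and put $s=f_{\rm opt}/\kappa$. If $\lambda_p\ge s$, then $f(\mathcal U)\ge s$, and $\mathcal U$ will satisfy the theorems of this section. Suppose therefore that $\lambda_p<s$, and let $k$ be the number of indices with $\lambda_i\ge s$. Since $\lambda_1\ge f_{\rm opt}$, we have $1\le k<p$. Write $A\equiv B-sW=A_+-A_-$, where

$$A_+=\sum_{i\le k}(\lambda_i-s)Wu_iu_i^TW,\qquad A_-=\sum_{i>k}(s-\lambda_i)Wu_iu_i^TW.$$

The kernel of $A_-$ is $\mathcal U_k=\operatorname{span}\{u_1,\dots,u_k\}$. Let $\mathcal Y$ be spanned by $p-k$ leading eigenvectors of the compression of $A$ to $\mathcal U_k^\perp$, with eigenvalues $\nu_1\ge\dots\ge\nu_{p-k}$. Set

$$G=\phi_A(\mathcal U_k)+\sum_j\max\{\nu_j,0\},\qquad F=\sum_j\max\{-\nu_j,0\},$$

so that $\phi_A(\mathcal U_k\oplus\mathcal Y)=G-F$.

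**Lemma 2.1.** *It holds that $G\ge(\kappa-1)F$. In particular, $f(\mathcal U_k\oplus\mathcal Y)\ge s$.*

**Proof.** Since $G\ge0$, we may assume $\nu_{p-k}<0$. Let $P$ be the orthogonal projector onto $\mathcal U_k$ and let $Q=I-P$. Split $QAQ=C_+-C_-$ into its positive and negative parts. Then $G=\operatorname{Tr}(PA_+P)+\operatorname{Tr}C_+$, and $F$ is the sum of the $p$ smallest eigenvalues of $C_-$.

Because $QA_+Q+C_-=A_-+C_+$, there is an orthogonal $2d\times2d$ matrix $(T_{ij})$ such that

$$\begin{pmatrix}A_+^{1/2}Q\\ C_-^{1/2}\end{pmatrix}=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}\begin{pmatrix}A_-^{1/2}\\ C_+^{1/2}\end{pmatrix}.$$

Put $D_i=T_{i1}A_-^{1/2}$, so that $A_-=D_1^TD_1+D_2^TD_2$. Using $PC_+=0$ and $C_-C_+=0$, we obtain

$$\|A_+^{1/2}-D_1\|_F^2=\|A_+^{1/2}P+T_{12}C_+^{1/2}\|_F^2\le G,\qquad D_2D_2^T=C_-+T_{22}C_+T_{22}^T\succeq C_-.$$

Let $X$ be an orthonormal basis of a solution of (FLDA), and let $x=\|D_1X\|_F$. The matrices $D_2^TD_2$ and $D_2D_2^T$ have the same eigenvalues, so $\|D_2X\|_F^2\ge F$. Comparing coefficients of $Wu_iu_i^TW$ shows that $B-f_{\rm opt}W\preceq A_+-\kappa A_-$. Hence

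$$0\le\phi_{A_+}(X)-\kappa\phi_{A_-}(X)\le(\sqrt G+x)^2-\kappa x^2-\kappa F\le\frac{\kappa}{\kappa-1}G-\kappa F.\qquad\square$$

### 2.2. Rotating the remaining directions

**Lemma 2.2.** *Let the form $C$ be positive definite on a subspace $\mathcal S$, let $\mathcal A,\mathcal H\subseteq\mathcal S$ have dimension $n$, and let $0<\alpha<1$. There is an $n$-dimensional $\mathcal M\subseteq\mathcal S$ such that*

*(a) $\phi_C(\mathcal M)\le\phi_C(\mathcal H)/(1-\alpha)$;*

*(b) the $C$-orthogonal projection $y'$ of any $y\in\mathcal M$ onto $\mathcal A$ satisfies $\|y'\|_C^2\ge\alpha\|y\|_C^2$.*

**Proof.** Let $\mathcal E$ be spanned by eigenvectors for the $n$ smallest eigenvalues of the compression of $C$ to $\mathcal S$. Take principal vectors $a_i,e_i$ of $\mathcal A,\mathcal E$ in the $C$ inner product. The angle between $a_i$ and $e_i$ is at most $\pi/2$. Hence their span contains a $C$-unit vector $y_i$ with $\langle y_i,a_i\rangle_C^2\ge\alpha$ and $\langle y_i,e_i\rangle_C^2\ge1-\alpha$. The span $\mathcal M$ of the $y_i$ satisfies (b).

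On $\mathcal S$, the orthogonal projector $P_{\mathcal E}$ is also $C$-orthogonal. Thus for $0\ne y\in\mathcal M$,

$$\frac{\|y\|_C^2}{\|y\|^2}\le\frac1{1-\alpha}\cdot\frac{\|P_{\mathcal E}y\|_C^2}{\|P_{\mathcal E}y\|^2}.$$

It follows that $(1-\alpha)\phi_C(\mathcal M)\le\phi_C(\mathcal E)\le\phi_C(\mathcal H)$. $\square$

**Theorem 2.3.** *For every $\alpha\in(0,\frac12]$ there is a subspace $\mathcal V$ that is $\alpha$-optimal of order $1$ and satisfies $f(\mathcal V)\ge\frac{1-\alpha}{2-\alpha}f_{\rm opt}$. Consequently, $\gamma_p(1)\ge(3-\sqrt5)/2$.*

**Proof.** Take $\kappa=1+1/(1-\alpha)$ in Section 2.1. Let $\mathcal H=\mathcal Y\cap\ker A_+$, and let $\mathcal G$ be its orthogonal complement in $\mathcal Y$. Then $j\equiv\dim\mathcal G\le k$ and $\phi_{A_-}(\mathcal H)=-\phi_A(\mathcal H)\le F$. By Lemma 2.1,

$$\phi_A(\mathcal U_k\oplus\mathcal G)=G-F+\phi_{A_-}(\mathcal H)\ge(\kappa-1)\phi_{A_-}(\mathcal H).\tag{2.1}$$

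Put $B'=\sum_{i>k}\lambda_iWu_iu_i^TW$ and $W'=\sum_{i>k}Wu_iu_i^TW$, so that $A_-=sW'-B'$. Apply Lemma 2.2 with $C=A_-$, $\mathcal S=(\mathcal U_k\oplus\mathcal G)^\perp$ and $n=p-k-j$. For $\mathcal A$ take the span of $n$ leading generalized eigenvectors of $(B',A_-)$ on $\mathcal S$. Let $\mathcal V=\mathcal U_k\oplus\mathcal G\oplus\mathcal M$. Part (a) and (2.1) give $\phi_A(\mathcal V)\ge0$, that is, $f(\mathcal V)\ge s$.

On $\mathcal U_k^\perp$, the pair $(B',A_-)$ has eigenvalues $\psi(\lambda_i)$, $i>k$, where $\psi(x)=x/(s-x)$. Its $i$th eigenvalue on $\mathcal S$ is therefore at least $\psi(\lambda_{k+j+i})$. The projection in part (b) is also $B'$-orthogonal, so it does not increase $\|\cdot\|_{B'}$. Hence the $i$th eigenvalue on $\mathcal M$ is at least $\alpha\psi(\lambda_{k+j+i})\ge\psi(\alpha\lambda_{k+j+i})$.

Equivalently, $B'-\alpha\lambda_{k+j+i}W'$ is nonnegative on an $i$-dimensional subspace of $\mathcal M$. Then $B-\alpha\lambda_{k+j+i}W$ is nonnegative on the sum of that subspace and $\mathcal U_k$. Thus

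$$\mu_i(\mathcal V)=\lambda_i\quad(i\le k),\qquad\mu_{k+i}(\mathcal V)\ge\alpha\lambda_{k+j+i}\quad(i\le n).$$

Since $j\le k$ and $\alpha\le\frac12$, for every $m\le p$ we get

$$\sum_{i\le m}\lambda_i\le2\sum_{i\le\min\{m,k\}}\lambda_i+\sum_{1\le i\le m-k-j}\lambda_{k+j+i}\le\frac1\alpha\sum_{i\le m}\mu_i(\mathcal V).$$

The two guarantees coincide at $\alpha=(3-\sqrt5)/2$. $\square$

### 2.3. The planar case

**Theorem 2.4.** *Let $p=2$ and $\alpha\in[0,1]$. There is a plane $\mathcal V$ with*

$$\mu_1(\mathcal V)=\lambda_1,\qquad\mu_2(\mathcal V)\ge\alpha\lambda_2,\qquad f(\mathcal V)\ge\tfrac{1-\alpha}2f_{\rm opt}.$$

**Proof.** Take $\kappa=2$, so that $s=f_{\rm opt}/2$, and assume $\lambda_2<s$. Let $y$ range over the $W$-unit vectors that are $W$-orthogonal to $u_1$. The plane $\mathcal V_y=\operatorname{span}\{u_1,y\}$ has $\mu=(\lambda_1,y^TBy)$. Inverting the $2\times2$ Gram matrix of $u_1,y$ gives

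$$f(\mathcal V_y)=\frac{\lambda_1\|y\|^2+\|u_1\|^2\,y^TBy}{\|y\|^2+\|u_1\|^2}.$$

Hence $f(\mathcal V_y)\ge r$ if and only if $N_r(y)\equiv(\lambda_1-r)\|y\|^2/\|u_1\|^2+y^TBy\ge r$.

The form $N_s$ is positive semidefinite. By Lemma 2.1, its maximum over the admissible $y$ is at least $s$. Let $y_*$ be a maximizer. As in Lemma 2.2, there is an admissible $y$ with $\langle y,u_2\rangle_W^2\ge\alpha$ and $\langle y,y_*\rangle_W^2\ge1-\alpha$. Expanding each form in its $W$-orthonormal eigenbasis gives $y^TBy\ge\alpha\lambda_2$ and $N_{(1-\alpha)s}(y)\ge N_s(y)\ge(1-\alpha)s$. $\square$

## 3. (LDA-D) and the lower power means

The proof of Theorem 2.3 gives no bound on the last $j$ eigenvalues, so it does not apply to the determinant. We now construct a subspace near $\mathcal U$ with small within-class scatter. We then raise its between-class scatter by a perturbation that is spread evenly over $u_1,\dots,u_p$. The first lemma shows why such a perturbation is harmless for $q=-1$.

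**Lemma 3.1.** *Let $\mathcal V=\operatorname{span}(U+Z_1+Z_2)$, where $U^TWZ_1=U^TWZ_2=0$. Suppose that $\|W^{1/2}Z_1\|\le\sigma$ and that each column of $Z_2$ has $W$-norm at most $\tau$. Then for $-\infty\le q\le-1$, the subspace $\mathcal V$ is $\alpha$-optimal of order $q$, where*

$$\alpha^{-1}=1+\big(\sigma+\tau p^{(1+1/q)/2}\big)^2.$$

**Proof.** Fix $k\le p$ and keep only the first $k$ columns of $U,Z_1,Z_2$. Put $Z=Z_1+Z_2$, $r=-q$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We have

$$(U+Z)^TB(U+Z)\succeq\Lambda,\qquad(U+Z)^TW(U+Z)=I+Z^TWZ.$$

Therefore the $\ell_r$-norm of $(1/\mu_i(\mathcal V))_{i\le k}$ is at most

$$\|\Lambda^{-1/2}(I+Z^TWZ)\Lambda^{-1/2}\|_{S_r}\le\|\Lambda^{-1}\|_{S_r}+\|W^{1/2}Z\Lambda^{-1/2}\|_{S_{2r}}^2.$$

The result follows from the triangle inequality and the bounds

$$\|W^{1/2}Z_1\Lambda^{-1/2}\|_{S_{2r}}^2\le\sigma^2\|\Lambda^{-1}\|_{S_r},$$

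$$\|W^{1/2}Z_2\Lambda^{-1/2}\|_{S_{2r}}^2\le\|W^{1/2}Z_2\Lambda^{-1/2}\|_F^2\le\tau^2\operatorname{Tr}\Lambda^{-1}\le\tau^2p^{1-1/r}\|\Lambda^{-1}\|_{S_r}.\qquad\square$$

### 3.1. A subspace with small scatter

Fix $t\in(0,1]$. Let $\mathcal N$ be the $W$-orthogonal complement of $\mathcal U$, and let $X$ be an orthonormal basis of a solution of (FLDA). The next construction uses the classical bisector of two subspaces, see [4].

**Lemma 3.2.** *There is a matrix $Y=U+Z_1$, with $U^TWZ_1=0$ and $\|W^{1/2}Z_1\|\le t$, for which the following holds. Put $\mathcal M=\operatorname{span}Y$ and $K=(Y^TY)^{-1}$, and let $R=I-YU^TW$ be the projector onto $\mathcal N$ along $\mathcal M$. Then*

*(a) $t^2\operatorname{Tr}K\le\phi_W(X)$;*

*(b) $\|Rx\|_W^2\le(1+t^2)\|x\|_W^2$ for all $x$;*

*(c) $t^2\|K\|\,\|h\|^2\le\|Rh\|_W^2$ and $t^2\|h\|_W^2\le6\|Rh\|_W^2$ for all $h\perp\mathcal M$.*

**Proof.** Define $C\succ0$ by $\|u+z\|_C^2=\|u\|_W^2+t^{-2}\|z\|_W^2$ for $u\in\mathcal U$ and $z\in\mathcal N$. Then $W\preceq C\preceq t^{-2}W$. Let $\mathcal E$ be spanned by eigenvectors of $C$ for its $p$ smallest eigenvalues, the largest of which we call $\omega$.

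Take principal vectors $a_i,e_i$ of $\mathcal U,\mathcal E$ in the $C$ inner product, and let $\mathcal M=\operatorname{span}\{a_i+e_i\}$. Its principal angles with $\mathcal U$ are at most $\pi/4$. Hence it has a basis $Y=U+Z_1$ with $Z_1v\in\mathcal N$ and $\|Z_1v\|_C\le\|v\|$ for all $v$. This means $\|W^{1/2}Z_1\|\le t$. The $C$-orthogonal reflection $S$ that fixes $\mathcal M$ exchanges $a_i$ and $e_i$. It therefore maps $\mathcal U$ onto $\mathcal E$ and $\mathcal N$ onto $\mathcal E^\perp$.

(a) We have $Y=SY=SU+SZ_1$, and the two terms have orthogonal ranges. Thus $K\preceq((SU)^TSU)^{-1}$. Since $SU$ is a $C$-orthonormal basis of $\mathcal E$, the eigenvalues of the right-hand side are the $p$ smallest eigenvalues of $C$. Consequently, $\|K\|\le\omega$ and $\operatorname{Tr}K\le\phi_C(X)\le t^{-2}\phi_W(X)$.

(b) If $x=Uv+z$ with $z\in\mathcal N$, then $Rx=z-Z_1v$. Hence $\|Rx\|_W\le\|z\|_W+t\|v\|\le\sqrt{1+t^2}\,\|x\|_W$.

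(c) Put $x=-SRh$. Then $x\in\mathcal E^\perp$, $\|x\|_C=\|Rh\|_W/t$ and $x-h\in\mathcal M$. Write $x=h+Yv$, which is an orthogonal decomposition. Since $\|v\|^2\le\|K\|\,\|Yv\|^2$,

$$\|K\|\,\|h\|^2+\|v\|^2\le\omega\|x\|^2\le\|x\|_C^2.$$

This gives the first inequality. The second follows from $\|h\|_W\le\|x\|_C+\|Yv\|_C\le(1+\sqrt2)\|x\|_C$. $\square$

We keep this notation and write $\ell=\operatorname{Tr}K/\|K\|\ge1$.

### 3.2. A low-rank perturbation

**Lemma 3.3.** *Let $0<c\le a$, and let $m\ge c\ell/a$ be an integer. There is $H\in\mathbb R^{d\times m}$ such that the columns of $RH$ are $W$-orthogonal,*

$$\phi_W(RH)\le ct^2\operatorname{Tr}K,\qquad\phi_W(H)\le6c\operatorname{Tr}K,\tag{3.1}$$

*and for every $\Xi\in\mathbb R^{m\times p}$ with $\Xi K\Xi^T=I_m$, the subspaces $\mathcal V_\pm=\operatorname{span}(Y\pm H\Xi)$ satisfy*

$$\max_\pm f(\mathcal V_\pm)\ge\frac{ct^2}{(1+a)(1+t^2+c)(1+t^2+6c)}\,f_{\rm opt}.\tag{3.2}$$

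**Proof.** Let $Q$ be the orthogonal projector onto $\mathcal M^\perp$. Let $\sigma_i\le1$ be the nonzero singular values of $QX$ and $h_i$ its left singular vectors, and put $g_i=\|Rh_i\|_W^2$. By Lemma 3.2 and the identity $RQ=R$,

$$g_i\ge t^2\|K\|,\qquad\sum_i\sigma_i^2g_i\le(1+t^2)\phi_W(X),\qquad\theta\equiv\frac{ct^2\operatorname{Tr}K}{(1+t^2)\phi_W(X)}\le\frac c{1+t^2}.$$

Hence $x_i=\theta\sigma_i^2$ is feasible for the continuous knapsack problem

$$\max\Big\{\sum_ix_i\,h_i^TBh_i:\ 0\le x_i\le a,\ \sum_ix_ig_i\le ct^2\operatorname{Tr}K\Big\}.$$

Take an optimal solution with at most one entry in $(0,a)$. If it has $m'$ nonzero entries, then $(m'-1)at^2\|K\|<ct^2\operatorname{Tr}K$, so $m'\le m$.

Form $H$ from the nonzero columns $\sqrt{x_i}\,h_i$, padded with zeros. Multiply it on the right by an orthogonal matrix that makes the columns of $RH$ $W$-orthogonal. Then (3.1) holds by feasibility and Lemma 3.2(c). Also $H^TH\preceq aI$ and $\phi_B(H)\ge\theta\phi_B(QX)$.

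The matrix $V_0=YK^{1/2}$ is an orthonormal basis of $\mathcal M$, and $\phi_W(V_0)\le(1+t^2)\operatorname{Tr}K$. Since $\phi_B(X-QX)\le\phi_B(V_0)$,

$$\phi_B(X)\le\Big(\sqrt{\phi_B(V_0)}+\sqrt{\phi_B(QX)}\Big)^2\le(1+\theta^{-1})\big(\phi_B(V_0)+\phi_B(H)\big).$$

Substituting the value of $\theta$ and its upper bound gives

$$\phi_B(V_0)+\phi_B(H)\ge\frac{ct^2\operatorname{Tr}K}{1+t^2+c}\,f_{\rm opt}.$$

Finally, $\Xi K^{1/2}$ has orthonormal rows and $V_0^TH=0$. The bases $V_\pm=V_0\pm H\Xi K^{1/2}$ therefore satisfy $I\preceq V_\pm^TV_\pm\preceq(1+a)I$, which implies $(1+a)f(\mathcal V_\pm)\ge\phi_B(V_\pm)/\phi_W(V_\pm)$. Adding numerators and denominators over the two signs cancels the cross terms, so

$$(1+a)\max_\pm f(\mathcal V_\pm)\ge\frac{\phi_B(V_0)+\phi_B(H)}{\phi_W(V_0)+\phi_W(H)}.$$

The preceding estimates now yield (3.2). $\square$

### 3.3. Spreading the perturbation

Lemma 3.3 leaves $\Xi$ free. We make its entries small by a rounding walk of the kind introduced by J. Beck and Fiala [2].

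**Lemma 3.4.** *Let $0<\zeta<1$, and let $\mathcal T\subseteq\mathbb R^p$ be a subspace of codimension at most $\zeta^2\ell$. There is $\xi\in\mathcal T\cap[-1,1]^p$ with $\xi^TK\xi\ge(1-\zeta)^2\operatorname{Tr}K$.*

**Proof.** Let $D$ be the diagonal part of $K$, and let $\chi(\xi)=\xi^T(K-(1-\zeta)D)\xi$. Start at $\xi=0$. At each step, let $\mathcal I=\{j:|\xi_j|<1\}$, and let $\mathcal T_{\mathcal I}$ consist of the vectors in $\mathcal T$ supported on $\mathcal I$. If some nonzero $v\in\mathcal T_{\mathcal I}$ has $\chi(v)\ge0$, then $\chi$ is nondecreasing along one of the two rays from $\xi$ in the directions $\pm v$. Follow that ray until another coordinate reaches $\pm1$.

After at most $p$ steps, we have $\chi(\xi)\ge0$ and $\chi\le0$ on $\mathcal T_{\mathcal I}$. If $\Pi$ is the orthogonal projector onto $\mathcal T_{\mathcal I}$, then

$$\sum_{j\in\mathcal I}K_{jj}-\zeta^2\ell\|K\|\le\operatorname{Tr}(\Pi K)\le(1-\zeta)\operatorname{Tr}(\Pi D)\le(1-\zeta)\sum_{j\in\mathcal I}K_{jj}.$$

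Thus $\sum_{j\in\mathcal I}K_{jj}\le\zeta\operatorname{Tr}K$, and $\xi^TK\xi\ge(1-\zeta)\sum_{j\notin\mathcal I}K_{jj}\ge(1-\zeta)^2\operatorname{Tr}K$. $\square$

**Lemma 3.5.** *In Lemma 3.3, one can choose $\Xi$ so that both $\mathcal V_+$ and $\mathcal V_-$ satisfy the assumptions of Lemma 3.1 with*

*(a) $\sigma=t$ and $\tau=t\sqrt c/(1-\zeta)$, if $2m-1\le\zeta^2\ell$ for some $\zeta\in(0,1)$;*

*(b) $\sigma=t+t\sqrt{c\ell}/(1-\sqrt{6c\ell})$ and $\tau=0$, if $m=1$ and $6c\ell<1$.*

**Proof.** Put $J=U^TWH$, so that $H=RH+YJ$.

(a) Choose $\xi_1,\dots,\xi_m$ successively by Lemma 3.4, requiring $J^T\xi_i=0$ and $\xi_j^TK\xi_i=0$ for $j<i$. These are at most $2m-1$ conditions. Let $\Xi$ have rows $\xi_i^T/\|\xi_i\|_K$. Then $\Xi K\Xi^T=I$ and $\Xi J=0$, so

$$Y\pm H\Xi=(Y\pm RH\Xi)(I\pm J\Xi).$$

The last factor is invertible because $(J\Xi)^2=0$, so we may take $Z_2=\pm RH\Xi$. Every entry of $\Xi$ has square at most $1/((1-\zeta)^2\operatorname{Tr}K)$. Since the columns of $RH$ are $W$-orthogonal, (3.1) gives the stated $\tau$.

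(b) Let $\Xi=v^T/\sqrt{\|K\|}$, where $v$ is a leading unit eigenvector of $K$. Since $\|J\|\le\|H\|_W$, (3.1) gives $|\Xi J|\le\sqrt{6c\ell}<1$ and $\|W^{1/2}RH\Xi\|\le t\sqrt{c\ell}$. Now

$$Y\pm H\Xi=\Big(Y\pm\frac{RH\Xi}{1\pm\Xi J}\Big)(I\pm J\Xi),$$

the last factor is again invertible, and we absorb the perturbation into $Z_1$. $\square$

### 3.4. The guarantees

Combining Lemmas 3.1, 3.3 and 3.5 yields the two main lower bounds.

**Theorem 3.6.** *For every $t\in(0,1]$ there is a subspace $\mathcal V$ that is $(1+23t^2)^{-1}$-optimal of order $-1$ and satisfies*

$$f(\mathcal V)\ge\frac{t^2}{63}\,f_{\rm opt}.$$

*In particular, $\gamma_p(q)\ge1/63$ for all $p$ and all $q\ge-1$.*

**Proof.** Suppose first that $\ell\ge4/3$. Take $a=1$, $c=1/4$ and $m=\lceil\ell/4\rceil$. The factor in (3.2) is at least $t^2/(4\cdot2\cdot\frac94\cdot\frac72)=t^2/63$. Moreover, $2m-1\le\frac34\ell$. This is immediate for $m=1$, and for $m\ge2$ it follows from $\ell>4(m-1)$. Lemma 3.5(a) with $\zeta=\sqrt3/2$ gives $\sigma+\tau=(3+\sqrt3)t<\sqrt{23}\,t$.

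If $\ell<4/3$, take $a=2/15$, $c=1/10$ and $m=1$. The factor in (3.2) is at least $t^2/61.88$, and Lemma 3.5(b) gives $\sigma<4.5t<\sqrt{23}\,t$. In both cases Lemma 3.1 with $q=-1$ completes the proof. $\square$

**Theorem 3.7.** *For fixed $-\infty\le q<-1$, we have $\gamma_p(q)\ge(1-o(1))\,p^{-(1+1/q)/2}$ as $p\to\infty$.*

**Proof.** Put $\delta=p^{-(1+1/q)/2}$, which tends to zero, and fix $t\in(0,\frac12)$.

If $\ell\ge t^{-2}$, take $c=\delta/t^2$, $a=\delta/t^4$ and $m=\lceil t^2\ell\rceil$. Then $2m-1\le3t^2\ell$, so Lemma 3.5(a) applies with $\zeta=\sqrt3\,t$ and $\tau=\sqrt\delta/(1-\zeta)$. The fractions guaranteed by (3.2) and Lemma 3.1 are, respectively,

$$(1-o(1))\frac{\delta}{(1+t^2)^2}\qquad\text{and}\qquad(1-o(1))(1-\sqrt3\,t)^2\,\delta,$$

uniformly in $(B,W)$.

If $\ell<t^{-2}$, take $c=t^2/24$, $a=1$ and $m=1$. Then $6c\ell<1/4$, and Lemma 3.5(b) applies. Both fractions are bounded below by positive constants depending only on $t$, so they exceed $\delta$ for large $p$.

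The result follows by letting $p\to\infty$ and then $t\to0$. $\square$

## 4. Tightness

We use two families $(B_\eta,W_\eta)$, described by their quadratic forms, in which $h\ge1$ is fixed and $\eta\downarrow0$. In both, $\dim\ker W_0<p$. The trace ratio therefore converges uniformly, over all $p$-dimensional subspaces, to the trace ratio $f^0$ of $(B_0,W_0)$. Given subspaces $\mathcal V_\eta$, compactness allows us to argue along a sequence with $\mathcal V_\eta\to\mathcal V$. Coordinate vectors are denoted by $e_x,e_y$, and so on.

**Lemma 4.1.** *On $\mathbb R^{p+2}$ with coordinates $(x_1,\dots,x_{p-1},s,y,z)$, let*

$$B_\eta=(x_1+\sqrt h\,z)^2+\eta\sum_{i\ge2}x_i^2+\eta hs^2,\qquad W_\eta=\eta^4x_1^2+\eta^2\sum_{i\ge2}x_i^2+hs^2+y^2+hz^2.$$

*If $\mu_1(\mathcal V_\eta)\ge c\lambda_1$ for a fixed $c>0$, then*

$$\limsup_{\eta\to0}\frac{f(\mathcal V_\eta)}{f_{\rm opt}}\le\frac{(1-\alpha+1/h)(2+1/h)}4\tag{4.1}$$

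*holds with $\alpha=0$. It holds with a given $\alpha\in(0,1]$ if, in addition, $\mu_{p-1}(\mathcal V_\eta)\ge c\lambda_{p-1}$ and $\mu_p(\mathcal V_\eta)\ge(\alpha-o(1))\lambda_p$.*

**Proof.** Here $\lambda_1=1+\eta^{-4}$, $\lambda_i=1/\eta$ for $1<i<p$, and $\lambda_p=\eta$. The span of $e_{x_1}+e_z/\sqrt h$, $e_y$ and the $e_{x_i}$ with $i\ge2$ shows that $\max f^0\ge4/(2+1/h)$.

The first assumption gives unit vectors in $\mathcal V_\eta$ on which $W_\eta=O(\eta^4)$. Hence $e_{x_1}\in\mathcal V$. Complete $e_{x_1}$ to an orthonormal basis of $\mathcal V$, and let $n_s,n_y,n_z$ be the sums of the squared $s,y,z$ coordinates of the basis vectors. Put $\Delta=hn_s+n_y+hn_z$. Since $n_s+n_y+n_z\ge1$,

$$f^0(\mathcal V)=\frac{1+hn_z}{\Delta}\le\frac{n_s+n_y+n_z+hn_z}{\Delta}\le1-\frac{hn_s}{\Delta}+\frac1h.$$

This proves the first claim.

Under the additional assumptions, $W_\eta=O(\eta)$ on the unit sphere of a $(p-1)$-dimensional subspace of $\mathcal V_\eta$. Thus $\mathcal V=\ker W_0\oplus\mathbb Rv$ for a unit vector $v$ supported on $(s,y,z)$. Choose a unit vector in $\mathcal V_\eta$ with $x_1+\sqrt h\,z=0$ and $x_i=0$ for $i\ge2$. Its Rayleigh quotient is at least $\mu_p(\mathcal V_\eta)$, so any limit of these vectors satisfies $hs^2\ge\alpha(hs^2+y^2+hz^2)$. The $(s,y,z)$ part of such a limit is a nonzero multiple of $v$. Hence $hn_s/\Delta\ge\alpha$. $\square$

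**Remark 4.2.** Taking $h$ large in (4.1) gives three consequences.

1. With $\alpha=1$, the ratio $f(\mathcal U)/f_{\rm opt}$ can be arbitrarily small.
2. Retaining any fixed fraction above $1/2$ of $f_{\rm opt}$ forces $\mu_1/\lambda_1\to0$. The fractions attained in (LDA-T) and (LDA-D) then also tend to zero.
3. A subspace that is $(1-\varepsilon)$-optimal of order $-1$ cannot be guaranteed more than the fraction $\varepsilon/2$ of $f_{\rm opt}$. Theorem 3.6 with $t^2=\varepsilon/23$ matches this up to a universal constant.

**Lemma 4.3.** *Let $p\ge3$. On $\mathbb R^{p+1}$ with coordinates $(x,s,z)\in\mathbb R\times\mathbb R^{p-1}\times\mathbb R$, let*

$$B_\eta=(x+\sqrt h\,z)^2+\eta\|s\|^2,\qquad W_\eta=\eta x^2+\|s\|^2+hz^2.$$

*If $\mu_1(\mathcal V_\eta)\ge c\lambda_1$ and $\mu_p(\mathcal V_\eta)\ge\alpha\lambda_p$ for fixed $c,\alpha>0$, then*

$$\limsup_{\eta\to0}\frac{f(\mathcal V_\eta)}{f_{\rm opt}}\le\frac{1+(p-1)/h}{\alpha(p-2)}.$$

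**Proof.** Here $\lambda_1=1+1/\eta$ and $\lambda_2=\dots=\lambda_p=\eta$. The hyperplane $x=0$ shows that $\max f^0\ge h/(h+p-1)$.

As before, $e_x\in\mathcal V$. Hence $\mathcal V$ has an orthonormal basis consisting of $e_x$, of $p-2$ vectors supported on $s$, and of one vector $(0,\bar s,\bar z)$. The functional $x+\sqrt h\,z$ is not identically zero on $\mathcal V$. Therefore $(-\sqrt h\,\bar z,\bar s,\bar z)$ is a limit of vectors in $\mathcal V_\eta$ on which this functional vanishes. Their Rayleigh quotients are at least $\alpha\eta$, so $\|\bar s\|^2\ge\alpha(\|\bar s\|^2+h\bar z^2)$. Since $\|\bar s\|\le1$, we get $1+h\bar z^2\le1/\alpha$, and

$$f^0(\mathcal V)\le\frac{1+h\bar z^2}{p-2}\le\frac1{\alpha(p-2)}.\qquad\square$$

We can now collect the results announced in Section 1.3.

**Theorem 4.4.**

*(a) For all $p\ge2$ and $q\ge-1$, it holds that $\frac1{63}\le\gamma_p(q)\le\frac12$. The lower bound improves to $\frac{3-\sqrt5}2$ for $q\ge1$, and the upper bound improves to $\frac13$ for $q<0$.*

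*(b) For fixed $-\infty\le q<-1$, it holds that $\gamma_p(q)=(1+o(1))\,p^{-(1+1/q)/2}$ as $p\to\infty$.*

*(c) $\gamma_2(q)=\frac12$ for $q\ge1$, $\gamma_2(0)=\sqrt2-1$, and $\gamma_2(q)=\frac13$ for $-\infty\le q<0$.*

**Proof.** The lower bounds in (a) and (b) are Theorems 2.3, 3.6 and 3.7. Those in (c) follow from Theorem 2.4 with $\alpha=0$, $\alpha=(\sqrt2-1)^2$ and $\alpha=\frac13$, respectively.

For the upper bounds, fix $0<\gamma<\gamma_p(q)$. In either family, let $\mathcal V_\eta$ be $\gamma$-optimal of order $q$ with $f(\mathcal V_\eta)\ge\gamma f_{\rm opt}$. The case $k=1$ of Definition 1.1 gives $\mu_1\ge\gamma\lambda_1$. We let $\eta\to0$ and then $h\to\infty$.

In the first family, Lemma 4.1 gives $\gamma\le\frac12$. If $q=0$, the inequalities $\mu_i\le\lambda_i$ imply $\mu_i\ge\gamma^p\lambda_i$ for all $i$. Hence $\gamma\le(1-\gamma^p)/2$, which for $p=2$ means $\gamma\le\sqrt2-1$. If $q<0$, then

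$$\mu_k\ge k^{1/q}M_{q,k}(\mu)\ge\gamma\,k^{1/q}M_{q,k}(\lambda).\tag{4.2}$$

The right-hand side is at least $\gamma k^{1/q}\lambda_k$, and for $k=p$ it equals $(\gamma-o(1))\lambda_p$. Lemma 4.1 then gives $\gamma\le(1-\gamma)/2$, that is, $\gamma\le\frac13$.

In the second family, (4.2) gives $\mu_p\ge\gamma p^{1/q}\lambda_p$. Lemma 4.3 yields $\gamma^2\le p^{-1/q}/(p-2)$, which proves (b). $\square$

## References

[1] A. Beck, R. Sharon, New results on multi-dimensional linear discriminant analysis, Oper. Res. Lett. 50 (2022) 1–7.

[2] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[3] Å. Björck, G.H. Golub, Numerical methods for computing angles between linear subspaces, Math. Comp. 27 (1973) 579–594.

[4] C. Davis, Separation of two linear subspaces, Acta Sci. Math. (Szeged) 19 (1958) 172–187.

[5] G. Ferrandi, I.V. Kravchenko, M.E. Hochstenbach, M.R. Oliveira, On the trace ratio method and Fisher's discriminant analysis for robust multigroup classification, arXiv:2211.08120, 2022.

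[6] R.A. Fisher, The use of multiple measurements in taxonomic problems, Ann. Eugen. 7 (2) (1936) 179–188.

[7] K. Fukunaga, Introduction to Statistical Pattern Recognition, second ed., Academic Press, 1990.

[8] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, 2012.

[9] B. Keith-Norambuena, J. Bekios-Calfa, On the spectral structure and objective equivalence of orthogonal multilabel Fisher discriminants, arXiv:2605.03283, 2026.

[10] A.W. Marshall, I. Olkin, B.C. Arnold, Inequalities: Theory of Majorization and Its Applications, second ed., Springer, 2011.

[11] T.T. Ngo, M. Bellalij, Y. Saad, The trace ratio optimization problem, SIAM Rev. 54 (3) (2012) 545–569.

[12] H. Wang, S. Yan, D. Xu, X. Tang, T. Huang, Trace ratio vs. ratio trace for dimensionality reduction, in: IEEE Conference on Computer Vision and Pattern Recognition, 2007, pp. 1–8.
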